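# Consistency of learnable latent embeddings from a single inequality

Claude

*Autonomous unpublished manuscript*

**Comparing neural embeddings across runs and animals requires that independently trained models agree. The central guarantee for CEBRA, due to Schneider, Lee and Mathis, is that two sufficiently diverse minimizers of the generalized InfoNCE loss differ only by a linear change of coordinates. Existing proofs first determine the optimal score and then solve for the encoders. Here we show that the optimum never has to be determined. The equality case of the Cauchy–Schwarz inequality, applied to the average of the two models, gives consistency in a few lines. The proof uses no densities, derivatives or matrix inverses, and it treats finite and infinite batch sizes together. The remaining consistency and recovery guarantees follow from the same inequality, the latter by taking the ground truth as the second model.**

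CEBRA [1] embeds neural recordings by contrasting positive and negative samples. Its main theorem says that the embeddings are consistent. We write SLM for Supplementary Note 2 of the arXiv version of [1]. There, consistency is stated under a diversity condition on the encoders (Prop. 3), under one on the data (Prop. 4), and for shared encoders (Prop. 5). Props. 6–8 concern recovery of the true latents. The proofs use two variations of the loss, a bijectivity argument, the Mazur–Ulam theorem, and theorems imported from [2, 3].

The shortest earlier route that we know has two stages. A likelihood argument first identifies the optimal score with a log density ratio [3–6]. One then chooses pivot samples and inverts matrices of their embeddings [2, 7–9]. The first stage does not apply to the finite-batch loss of CEBRA, whose minimizer need not be the log density ratio (Suppl. Note 1).

We replace that stage by a direct comparison of the two models, and carry out the second without choosing a basis. The entire proof of the main theorem consists of Proposition 1 and Theorem 1. The later subsections derive the companion results.

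Read literally, the statements in SLM need three corrections:

- The second encoder, and any encoder compared through distances, is determined only up to an additional translation.
- The negatives must link different references. We assume that they have a common support, as they do for the samplers described in [1].
- The semi-metric in SLM Props. 6 and 7 must come from a norm, as in the theorem of [3] that is cited there.

Suppl. Note 1 gives a counterexample to each uncorrected statement.

## Results

### Notation and learning setup

Statements adapted from other works carry letters instead of numbers.

Let $X$ and $Y$ be subsets of Euclidean spaces, possibly finite. References follow a distribution $p_{\mathcal D}$ with support $X$. Positives and negatives follow conditional distributions $p(\cdot|x)$ and $q(\cdot|x)$ on $Y$, and each $q(\cdot|x)$ has support $Y$. A *score* is a measurable function $\psi:X\times Y\to\mathbb R$.

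**Definition A (Generalized InfoNCE loss; SLM Defs. 2 and 3).** Fix $n\in\{2,3,\dots,\infty\}$. Draw $x\sim p_{\mathcal D}$ and then, independently given $x$, draw $y_+\sim p(\cdot|x)$ and $y_1,y_2,\ldots\sim q(\cdot|x)$. Put $\nu=\sum_{i\le n}\delta_{y_i}$ if $n$ is finite, and $\nu=q(\cdot|x)$ if $n=\infty$. The loss is
$$
\mathcal L[\psi]=\mathbb E\,\ell_\psi,\qquad \ell_\psi=-\psi(x,y_+)+\log\int e^{\psi(x,y)}\,\nu(dy).
$$
A score is a *minimizer* if its loss is finite and no score has a smaller loss.

As in SLM Prop. 1, the minimum is taken over all scores. A *model* of dimension $E$ is a pair of continuous encoders $f:X\to\mathbb R^E$ and $f':Y\to\mathbb R^E$, with score $\psi(x,y)=\phi(f(x),f'(y))$ for a similarity $\phi$. It is *optimal* if this score is a minimizer. A *dot-product model* has $\phi(a,b)=a^\top b$, with any temperature absorbed into the encoders. A tilde marks a second model.

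Signals may be generated from latents as $x=g(u)$ and $y=g'(v)$, where $g,g'$ are continuous and have continuous left inverses (SLM Def. 1). Scores of signals and scores of latents then correspond, with equal losses. All results therefore also apply to $h=f\circ g$ and $h'=f'\circ g'$, with $X,Y$ denoting the latent spaces. In this form the two models may have different mixing functions.

### Minimizers of the InfoNCE loss agree

We begin by testing two minimizers against their average.

**Proposition 1.** *If $\psi$ and $\tilde\psi$ are continuous minimizers, there is a function $C$ such that $\psi(x,y)=\tilde\psi(x,y)+C(x)$ on $X\times Y$.*

*Proof.* Let $\bar\psi=(\psi+\tilde\psi)/2$. The Cauchy–Schwarz inequality gives
$$
\int e^{\bar\psi}\,d\nu\le\Big(\int e^{\psi}\,d\nu\Big)^{1/2}\Big(\int e^{\tilde\psi}\,d\nu\Big)^{1/2},
\qquad\text{that is,}\qquad
\ell_{\bar\psi}\le\tfrac12(\ell_\psi+\ell_{\tilde\psi}).
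$$
The expectation of the last expression is already the minimal loss, so equality holds almost surely. Equality means that $e^{\psi(x,\cdot)}$ and $e^{\tilde\psi(x,\cdot)}$ are proportional $\nu$-almost everywhere. Hence $D=\psi-\tilde\psi$ satisfies $D(x,y_1)=D(x,y_2)$ almost surely. Since $D$ is continuous and $(x,y_1,y_2)$ has support $X\times Y\times Y$, this holds everywhere. ∎

### Optimal models are consistent

To pass from scores to encoders, we need one of the models to use all of its dimensions.

**Definition B (Diversity; [2], in the form of [9]).** Fix $y_0\in Y$. A model of dimension $E$ is *diverse* if the vectors $f(x)$ span $\mathbb R^E$ and the vectors $f'(y)-f'(y_0)$ span $\mathbb R^E$.

The choice of $y_0$ is immaterial. The two invertibility conditions of SLM Def. B imply these two spanning conditions, so the following theorem covers SLM Prop. 3.

**Theorem 1 (Consistency).** *Let $2\le n\le\infty$. Let $(f,f')$ and $(\tilde f,\tilde f')$ be optimal dot-product models, and let the first be diverse and of dimension $E$. Then*
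$$
f=L\tilde f\ \text{ on }X,\qquad f'=M\tilde f'+b\ \text{ on }Y,
$$
*for a vector $b$ and matrices $L,M$ of rank $E$. In particular, $L$ and $M$ are invertible if the models have the same dimension.*

*Proof.* Proposition 1 gives
$$
f(x)^\top f'(y)=\tilde f(x)^\top\tilde f'(y)+C(x). \tag{1}
$$
Subtracting the same equation at $y_0$ gives
$$
f(x)^\top\big(f'(y)-f'(y_0)\big)=\tilde f(x)^\top\big(\tilde f'(y)-\tilde f'(y_0)\big). \tag{2}
$$
The vectors $w$ for which $w^\top f$ is a linear function of $\tilde f$ form a subspace. By (2) it contains every $f'(y)-f'(y_0)$, so it is $\mathbb R^E$. Thus $f=L\tilde f$.

The vectors $w$ for which $w^\top f'$ is an affine function of $\tilde f'$ also form a subspace. By (1) it contains every $f(x)$, so it is $\mathbb R^E$. Thus $f'=M\tilde f'+b$.

The range of $L$ contains every $f(x)$, and that of $M$ contains every $f'(y)-f'(y_0)$. Both therefore have rank $E$. ∎

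If the encoders are shared, meaning $f=f'$ and $\tilde f=\tilde f'$, we can take $M=L$ and $b=0$. Note also that optimality entered only through Eq. (1).

### Diverse data give diverse models

The log density ratio is needed only to turn assumptions about the data into assumptions about a model. We say that the sampling has *log-ratio* $r$ if $r$ is a continuous score and
$$
p(dy|x)=\frac{e^{r(x,y)}}{Z_r(x)}\,q(dy|x),\qquad\text{where } Z_\psi(x)=\int e^{\psi(x,y)}\,q(dy|x).
$$
For positive continuous densities we can take $r=\log(p/q)$.

**Proposition A (Gibbs' inequality).** *Let $n=\infty$ and let the sampling have log-ratio $r$. If some minimizer exists, or if $\mathcal L[r]$ is finite, then $r$ is a minimizer.*

*Proof.* For a score $\psi$, put $t=\ell_r-\ell_\psi$, so that $e^t=e^{(\psi-r)(x,y_+)}Z_r(x)/Z_\psi(x)$. Given $x$, this has mean $1$, or $0$ if $Z_\psi(x)=\infty$. Since $t\le e^t-1$, we get $\mathcal L[r]\le\mathcal L[\psi]$ whenever either loss is finite. ∎

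This yields SLM Prop. 4, with its rank condition required at a single point.

**Corollary 1 (Consistency from diversity of the data).** *Let $n=\infty$ and $X,Y\subset\mathbb R^d$. Let the sampling have a log-ratio $r$ such that $[\partial^2r/\partial u_i\partial v_j]$ has rank $d$ at some interior point of $X\times Y$. Then every differentiable optimal dot-product model $(h,h')$ of dimension $d$ is diverse, and Theorem 1 applies to it.*

*Proof.* Propositions 1 and A give $h(u)^\top h'(v)=r(u,v)+C(u)$. Differentiating in $v$ and then in $u$ at the given point shows that the Jacobians $J,J'$ of $h,h'$ satisfy $\operatorname{rank}(J^\top J')=d$. So both have rank $d$. Hence neither $w^\top h$ nor $w^\top h'$ is constant for any $w\ne0$. ∎

SLM also mentions von Mises–Fisher sampling on a sphere, which has no interior points. There $r=\kappa u^\top v$, so $(u,\kappa v)$ is itself a diverse optimal model. Theorem 1 relates all optimal dot-product models of dimension $d$ to this one, and hence to each other.

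### Shared encoders preserve distances

We next treat SLM Prop. 5. Let $X=Y$, and let the similarity be either
$$
\phi(a,b)=\kappa\,a^\top b\qquad\text{or}\qquad\phi(a,b)=-\theta(\|a-b\|), \tag{3}
$$
where $\kappa>0$ and $\theta$ is continuous and strictly increasing. In the first case, $\|\cdot\|$ denotes the Euclidean norm.

**Proposition 2 (Consistency of shared encoders).** *Let $2\le n\le\infty$, and let $(f,f)$ and $(\tilde f,\tilde f)$ be optimal for the same similarity (3). Assume one of the following:*

1. *The norm is Euclidean.*
2. *Both models have dimension $E$, and $\tilde f(X)$ has a dense subset that is connected and open in $\mathbb R^E$.*

*Then $f=L\tilde f+b$, and $L$ can be chosen invertible if the dimensions agree.*

*Proof.* The difference $\psi-\tilde\psi$ is symmetric, and by Proposition 1 it does not depend on its second argument. It is therefore constant, so
$$
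\psi(x,x)+\psi(y,y)-2\psi(x,y)
$$
is the same for both models. This quantity equals $\kappa\|f(x)-f(y)\|^2$ or $2\theta(\|f(x)-f(y)\|)-2\theta(0)$. Hence $\|f(x)-f(y)\|=\|\tilde f(x)-\tilde f(y)\|$, and $\tilde f(x)\mapsto f(x)$ is a well-defined isometry. It is affine by the classical Theorem A, proved in Suppl. Note 2. ∎

The proof of SLM Prop. 5 takes the encoders to be bijections onto $\mathbb R^E$, which falls under case 2. Case 1 covers both similarities used in the experiments of [1] and needs no diversity condition.

### Optimal models recover the ground-truth latents

Recovery is consistency with the ground truth. Write the latent as $u=(c,z)$, where $c\in\mathbb R^d$ drives the sampling and $z$ collects any unobserved factors.

Suppose that the context $\tilde c$ of a negative is uniform, and that of a positive has density proportional to $\exp\phi(c,\tilde c)$. In both cases $\tilde z$ is drawn from the data distribution given $\tilde c$. The sampling then has log-ratio $\phi(c,\tilde c)$. This is the hypothesis-driven setting of SLM Prop. 7. Without $z$, it is the discovery-driven setting of SLM Prop. 6.

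**Proposition 3 (Discovery- and hypothesis-driven training).** *Let $n=\infty$, and let the sampling have log-ratio $\phi(c,\tilde c)$ with $\phi$ as in (3). If the norm is not Euclidean, assume that $c$ ranges over a convex body and that $E=d$. Then every optimal shared encoder with similarity $\phi$ satisfies $h(c,z)=Lc+b$, and this map preserves distances between contexts.*

*Proof.* The shared encoder $\tilde h(c,z)=c$ has the log-ratio as its score, so it is optimal by Proposition A. Apply Proposition 2, whose proof also gives the equality of distances. ∎

Finally, SLM Prop. 8 allows separate encoders and assumes that the log-ratio has a constant, invertible mixed derivative $\Lambda$. On convex latent spaces, this integrates to
$$
r(u,v)=u^\top\Lambda v+\alpha(u)+\beta(v). \tag{4}
$$
With uniform negatives, the rotated von Mises–Fisher and shifted Gaussian distributions of SLM Cors. 1 and 2 also have this form.

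**Proposition 4 (Separate encoders).** *Let $n=\infty$, let the sampling have log-ratio (4) with $\Lambda$ invertible, and let neither $X$ nor $Y$ lie in an affine hyperplane of $\mathbb R^d$. For every optimal dot-product model $(h,h')$, of any dimension, $u$ is an affine function of $h(u)$ and $v$ is an affine function of $h'(v)$.*

*Proof.* Propositions 1 and A give $h(u)^\top h'(v)=r(u,v)+C(u)$. Subtracting this equation at a fixed $u_0$ removes $\beta$ and leaves
$$
(u-u_0)^\top\Lambda v=\big(h(u)-h(u_0)\big)^\top h'(v)+C'(u)
$$
for some function $C'$. This is Eq. (1), with the diverse pair $(u-u_0,\Lambda v)$ as the first model. The proof of Theorem 1 gives $u-u_0=L(h(u)-h(u_0))$ and $\Lambda v=Mh'(v)+b$. ∎

## Discussion

The ingredients of our argument are classical. Convexity of the limiting loss, including its strictness in $y$, is derived from the second variation in SLM Prop. 1. Strict convexity of a finite-batch InfoNCE loss is used in [10] to study optimal representations. The subspace argument in Theorem 1 is a coordinate-free form of the linear algebra in [2, 7–9], and the translation of the second encoder is accounted for in [9]. The passage from equal scores to an isometry follows [1, 3, 5].

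Our contribution is to run the proof on the equality case of a single inequality. The main theorem then needs no formula for the optimum, and the positive distribution plays no part in its proof. This also justifies a step that the proof of SLM Prop. 3 only asserts, namely that equal minimal losses at finite batch size force equal predictions. Bijectivity (SLM Prop. 2) is never used.

The proof also shows how little optimality is required. It suffices that the loss of $\bar\psi$ is at least the mean of the two finite losses. For dot-product models, $\bar\psi$ is the score of the concatenated encoders $(f,\tilde f)/\sqrt2$ and $(f',\tilde f')/\sqrt2$. So two diverse models are either consistent, or concatenating them strictly improves on their mean loss.

## Supplementary Note 1

### On the form of the statements

In all but the last example, $n=\infty$ and optimality follows from Proposition A.

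**The translation.** Let $X=Y=[-1,1]$, with uniform references and negatives and $p(y|x)\propto e^{xy}$. The dot-product models $(x,y)$ and $(x,y+1)$ are both optimal, since their scores differ by a function of $x$. SLM Def. 4 holds, and so does SLM Def. B, using the references $0$ and $1$. Yet $y+1$ is not a multiple of $y$. For a distance similarity, translating a shared encoder does not change the score at all.

**The common support.** Take two disjoint copies of this example, and draw positives and negatives from the copy that contains the reference. Negating both encoders on one copy changes no sampled score and preserves SLM Def. B. The resulting model is not an affine function of the original one.

**The semi-metric.** On $[0,1]$, let $s(u)=u+u^2$, and use $\phi(a,b)=-|s(a)-s(b)|$ as both similarity and log-ratio. The smooth encoder $h(u)=s^{-1}(2-s(u))$ has the same score as the identity, so it is optimal. It swaps $0$ and $1$ but does not fix $1/2$, so it is not affine.

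**Unused dimensions.** The proof of SLM Prop. 4 inverts Jacobians and so presupposes $E=d$. This cannot be dropped: in the first example, $((x,x^2),(y,0))$ and $((x,x^3),(y,0))$ are both optimal. Similarly, Proposition 2 needs a condition on the image for general norms, since $(u,0)$ and $(u,\sin u)$ induce the same distances in the maximum norm. The $d$ dimensions that carry the latents in SLM Prop. 8 must be read as linear readouts, as in Proposition 4, because $(Ah,A^{-\top}h')$ has the same score as $(h,h')$ for every invertible $A$.

**The finite-batch optimum.** Let $X$ be a point, $Y=\{0,1\}$, $q$ uniform, $p(1)=2/3$ and $n=2$. With $t=\psi(1)-\psi(0)$, the loss is $-\tfrac5{12}t+\tfrac12\log(1+e^t)$ plus a constant. It is minimal at $t=\log5$, whereas the log density ratio has $t=\log2$.

## Supplementary Note 2

### Isometries are affine

We include a proof of the classical fact used in Proposition 2. It is not needed for Theorem 1, Corollary 1 or Proposition 4. Case 2 is a finite-dimensional form of Mankiewicz's theorem [11]. The reflection argument is Väisälä's [12], based on ideas of Vogt, and we localize it as in [13].

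**Theorem A.** *Let $K\subset\mathbb R^E$ be nonempty, and let $T:K\to\mathbb R^{E'}$ preserve distances. Assume one of the following:*

1. *Both norms are Euclidean.*
2. *$E'=E$, both spaces carry the same norm, and $K$ has a dense subset $O$ that is connected and open in $\mathbb R^E$.*

*Then $T$ is the restriction of an affine map, which can be chosen invertible if $E'=E$.*

*Proof.* In case 1, translate so that $0\in K$ and $T0=0$. By polarization, $T$ preserves inner products, so $\|\sum c_iTa_i\|=\|\sum c_ia_i\|$ for all $a_i\in K$ and $c_i\in\mathbb R$. Thus $\sum c_ia_i\mapsto\sum c_iTa_i$ is a well-defined linear isometry on the span of $K$. Extend it linearly, and orthogonally if $E'=E$.

In case 2, write $B(a,\rho)$ for a closed ball. We first show that $T$ maps any ball $B=B(a,\rho)\subset K$ onto $B(Ta,\rho)$. The map $Rw=Tw-Ta+a$ sends $B$ isometrically into itself. If some $w\in B$ had distance $\varepsilon>0$ from the compact set $R(B)$, then
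$$
\|R^iw-R^jw\|=\|w-R^{j-i}w\|\ge\varepsilon\qquad\text{for all }i<j,
$$
contradicting the compactness of $B$.

Next let $\rho=\|a-b\|$, with $B(a,\rho)\subset K$. By the previous step, $T$ maps $W=B(a,\rho)\cap B(b,\rho)$ onto $W'=B(Ta,\rho)\cap B(Tb,\rho)$. These sets are preserved by the reflections $\sigma w=a+b-w$ and $\sigma'w=Ta+Tb-w$, respectively.

Put $m=(a+b)/2$, and let $\lambda<\infty$ be the supremum of $\|Sm-m\|$ over all isometric bijections $S$ of $W$. For each such $S$, the map $S^{-1}\sigma S$ is another one, and
$$
\|S^{-1}\sigma Sm-m\|=\|\sigma Sm-Sm\|=2\|Sm-m\|.
$$
So $2\lambda\le\lambda$, and $\lambda=0$. In particular $T^{-1}\sigma'T$ fixes $m$, which says that $Tm=(Ta+Tb)/2$.

If $B(c,3\varepsilon)\subset O$, this applies to all $a,b\in B(c,\varepsilon)$. A continuous map that preserves midpoints on a ball is affine there. Affine maps that agree on an open set coincide, so $T$ equals a single affine map on the connected set $O$, and by continuity on $K$. That map is injective on an open set, and hence invertible. ∎
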